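\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cost}{\mathrm{cost}}

\title{How Far Is Equal Shares from Full Justified Representation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Method of Equal Shares fails Full Justified Representation (FJR), and its outcome cannot always be completed to one that satisfies it. We determine the size of this failure. For additive utilities and arbitrary positive costs, the rule guarantees a $1-1/e$ fraction of the FJR target, up to one project. This constant is optimal even in approval-based committee elections where the rule fills every seat. For such elections with $k$ seats, we then measure two ways of repairing the rule. If its winners are kept and further candidates are added, the worst case requires $\bigl(2-\frac{1+o(1)}{\ln k}\bigr)k$ seats. If the rule is rerun with more money, the budget must grow by a factor of $(1+o(1))\ln k$. Both bounds are tight, for FJR and for the core. For large $k$, there are even elections where the rule fills all $k$ seats but no FJR committee contains more than $(1+o(1))k/\ln k$ of its winners. Finally, for additive utilities we determine the rule's core approximation factor (up to one project) within an additive constant, as a function of the ratio between the largest and smallest positive utility.
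\end{abstract}

\section{Introduction}

The Method of Equal Shares divides the budget equally among the voters and lets the supporters of a project buy it together \cite{PS}. Peters, Pierczy\'nski, and Skowron \cite{PPS} extended it to participatory budgeting with additive utilities, and proved that it satisfies Extended Justified Representation (EJR) up to one project. They also introduced a stronger axiom, \emph{Full Justified Representation} (FJR). If a group's share of the budget pays for a set of projects worth at least $\beta$ to each member, then FJR requires the outcome to be worth at least $\beta$ to some member.

Equal Shares fails FJR. In the counterexample of \cite{PPS} the rule leaves money unspent, and that paper records a question of Jannik Peters: can the outcome always be completed so that FJR holds? Frank and Peters \cite{FP} recently showed that it cannot (see the account in \cite{NT}). Since Equal Shares is used in real elections, we would like to know more. How much of its entitlement can a group lose, and what does it cost to make up the loss?

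To see what can go wrong, consider Steptown, which has $13$ voters and can fund $104$ projects of cost $1$. Eight voters live uphill and five live downhill. The proposals are as follows.
\begin{center}
\begin{tabular}{lrl}
\toprule
Type & Number & Each is approved by\\
\midrule
Uphill projects & 32 & all eight uphill voters\\
Downhill projects & 40 & all five downhill voters\\
Town projects & 72 & one uphill voter and three downhill voters\\
Street projects & 32 & one of four disjoint pairs of uphill voters\\
\bottomrule
\end{tabular}
\end{center}
Approvals are spread as evenly as possible. Thus each uphill voter approves $9$ town projects and $8$ street projects, and each downhill voter approves at least $43$ town projects.

Everyone starts with $8$ units of money. Equal Shares first buys the uphill projects, which cost each uphill voter $4$. It then buys the downhill projects, which leave the downhill voters with nothing. Each town project now has only one supporter who can pay, so the remaining money goes to the street projects. The budget is spent, and every voter approves exactly $40$ winners. Yet the $104$ uphill and town projects would give every voter at least $41$.

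We show that this effect becomes much stronger with many districts in place of two, and we prove matching limits on how strong it can become.

\subsubsection*{Equal Shares delivers a $1-1/e$ fraction of the FJR target}

For additive utilities and arbitrary positive costs, Equal Shares gives some member of the group at least $(1-1/e)\beta$, up to one project (Theorem~\ref{thm:fjr-upper}). For approval utilities, this is a guarantee of $\lfloor(1-1/e)\beta\rfloor$ approved winners. Conversely, for every $\beta\ge5$ there is an approval-based committee election in which the rule fills all seats and gives every voter at most $\lfloor(1-1/e)\beta\rfloor+2$, while another committee gives every voter $\beta$ (Theorem~\ref{thm:fjr-lower}). So no way of spending leftover money improves the constant.

The loss is due to the rule. For approval-based committees, FJR can be achieved in polynomial time \cite{Ai,FP}, and so can the stronger requirement of the core \cite{BGP}. For additive utilities, FJR up to one project can be achieved in polynomial time \cite{NT}.

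\subsubsection*{Repairing the outcome takes almost a second committee}

Consider approval-based elections with $k$ seats. We can always repair the outcome using $2k$ seats, by adding an entire FJR committee to it. Our main result is that this is nearly the best possible. In the worst case, the smallest FJR superset of the Equal Shares outcome has size
\[
\Bigl(2-\frac1{\ln k}\pm O\Bigl(\frac{\ln\ln k}{\ln^2k}\Bigr)\Bigr)k,
\]
and the same holds for the core (Theorems~\ref{thm:repair-lower} and~\ref{thm:repair-upper}). Exchanging winners does not help either. In our elections the rule fills all $k$ seats, and every FJR committee of size $k$ discards all but $(1+o(1))k/\ln k$ of its winners.

\subsubsection*{A larger virtual budget must be larger by a factor of $\ln k$}

A common modification is to run Equal Shares with more money than is available. A slight increase is enough to obtain the Droop version of EJR \cite{CE}. For FJR, multiplying the budget by $\lambda$ raises the constant $1-1/e$ to exactly $1-e^{-\lambda}$. In approval-based committee elections, the factor $1+\ln k$ gives FJR and even the core, while a factor of $\ln k-O(\ln\ln k)$ can fail to give FJR (Theorems~\ref{thm:core-upper} and~\ref{thm:core-lower}). In contrast, Phragm\'en's sequential rule approximates the core within a factor of $2$ in coalition size (Lin and Wang \cite{LW}, as described in \cite{BGP}).

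The same theorems settle how well Equal Shares approximates the core in terms of utility. Peters and Skowron \cite{PS} proved an $O(\log k)$ bound for committees and showed that the factor is unbounded. For additive utilities, \cite{PPS} proves the bound $4\log(2K)$, where $K=u_{\max}/u_{\min}$, and notes that its order is tight. We show that the exact answer is $\ln K-\ln\ln K+O(1)$.

\subsubsection*{Our approach: Follow the voters as they run out of money}

Our guarantees remove voters from a group one at a time, as they run out of money. This idea comes from the core bounds in \cite{PS,PPS}. We add a separate account of the money spent on projects that the group wants to keep. This leads to a recurrence resembling the one for greedy submodular maximization \cite{NWF}.

Our lower bounds all come from one family of \emph{staircase elections}. Exhausting groups of voters in turn is again an idea from \cite{PS}; a logarithmic core bound for a related rule with divisible budgets appears in \cite{ALLSV}. We choose the steps to match our guarantees. We also add candidates that cost almost nothing per supporter and bring all voters to a common utility level, which turns a core violation into an FJR violation. All proofs are self-contained, except that Theorem~\ref{thm:repair-upper} uses the core existence theorem of Becker, Greger, and Peters \cite{BGP}.

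\section{Preliminaries}

An \emph{election} has a set $N$ of $n$ voters, a set $C$ of candidates (or projects), a budget $b>0$, costs $\cost(c)>0$, and utilities $u_i(c)\ge0$. Costs and utilities extend additively to sets. A set is \emph{feasible} if it costs at most $b$. With \emph{approval utilities}, all values $u_i(c)$ are $0$ or $1$. An \emph{approval-based committee election} also has unit costs and an integer budget $b=k$.

A pair $(S,T)$ of nonempty sets $S\subseteq N$ and $T\subseteq C$ is \emph{affordable} if $\cost(T)\le b|S|/n$.

\begin{definition}[FJR and the core \cite{PPS}]
A set $X\subseteq C$
\begin{itemize}
\item satisfies \emph{FJR} if for every affordable $(S,T)$, some $i\in S$ has $u_i(X)\ge\min_{j\in S}u_j(T)$;
\item is in the \emph{core} if for every affordable $(S,T)$, some $i\in S$ has $u_i(X)\ge u_i(T)$;
\item is in the \emph{$\alpha$-core} if for every affordable $(S,T)$, some $i\in S$ and $c\in T$ have $u_i(X\cup\{c\})\ge u_i(T)/\alpha$.
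\end{itemize}
\end{definition}

The core implies FJR. We apply these definitions also to infeasible sets $X$. Affordability always refers to the true budget $b$.

\begin{definition}[Equal Shares with budget $b'$]
Each voter starts with $b'/n$. Let $b_i$ be the money that voter $i$ currently has. The \emph{rate} of an unselected candidate $c$ is the least $\rho$ such that
\[
\sum_{i\in N}\min\{b_i,\rho\,u_i(c)\}=\cost(c),
\]
or $\infty$ if there is none. While some rate is finite, the rule buys a candidate $c$ of least rate $\rho$ and charges each voter $\min\{b_i,\rho\,u_i(c)\}$.
\end{definition}

Unless stated otherwise, $b'=b$. We write $W$ for the outcome and $p_i(X)$ for the total that $i$ pays for candidates in $X$. Since balances only fall, the rates of successive purchases are nondecreasing. All our results hold for every way of breaking ties.

\section{Two Tools}

\subsection{The Order in Which Voters Run Out of Money}\label{sec:order}

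Scale the costs so that $b=n$, and run Equal Shares with budget $\lambda b$, where $\lambda\ge1$. Each voter then starts with $\lambda$. Fix an affordable pair $(S,T)$ with $u_i(T)>u_i(W)$ for all $i\in S$. Let $s=|S|$ and $P=\cost(T\setminus W)$. For $i\in S$, put
\begin{gather*}
d_i=u_i(T\setminus W),\qquad x_i=u_i(W\setminus T),\qquad \mu_i=\max_{c\in T\setminus W}u_i(c),\\
v_i=u_i(W)+\mu_i,\qquad y_i=\lambda-p_i(T\cap W).
\end{gather*}
Note that $P$, $d_i$ and $\mu_i$ are positive, that $0\le y_i\le\lambda$, and that $u_i(T)-u_i(W)=d_i-x_i$.

\begin{lemma}\label{lem:order}
The members of $S$ can be numbered $1,\dots,s$ so that the following hold for all $j$, where $D_j=d_1+\dots+d_j$ and $D_0=0$:
\begin{enumerate}
\item[(a)] $y_1+\dots+y_s\ge\lambda P$;
\item[(b)] $y_j<(x_j+\mu_j)P/D_j$;
\item[(c)] $\lambda D_j/P<v_j$;
\item[(d)] for approval utilities, $p_j(W\setminus T)\le x_jP/D_j$.
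\end{enumerate}
\end{lemma}

\begin{proof}
Since $\cost(T)\le s$ and $\lambda\ge1$, part (a) follows from
\[
P\le s-\cost(T\cap W)\le\sum_{i\in S}\bigl(1-p_i(T\cap W)\bigr)\le\sum_{i\in S}y_i/\lambda.
\]

We assign the numbers from $s$ downwards. Let $S'$ be the set of the $j$ voters not yet numbered. Then $D_j=\sum_{i\in S'}d_i$ is already determined. Let $\rho=P/D_j$, and consider the balances $b_i$ after all purchases of rate at most $\rho$. Every $c\in T\setminus W$ now has rate above $\rho$, so $\sum_{i\in N}\min\{b_i,\rho u_i(c)\}<\cost(c)$. Summing over these candidates gives
\[
\sum_{c\in T\setminus W}\sum_{i\in S'}\min\{b_i,\rho u_i(c)\}<P=\sum_{c\in T\setminus W}\sum_{i\in S'}\rho u_i(c).
\]
Hence some $i\in S'$ has $b_i<\rho\mu_i$. We give her the number $j$.

So far she has paid at most $\rho$ per unit of utility. Therefore $\lambda<\rho u_j(W)+\rho\mu_j$, which is (c). Counting her payments for $T\cap W$ separately gives $\lambda<p_j(T\cap W)+\rho x_j+\rho\mu_j$, which is (b). For approval utilities we have $b_j<\rho$, so her later payments are also at most $\rho$ each. This gives (d).
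\end{proof}

We will also use the following estimate. If $0=F_0<F_1<\dots<F_s<U$ and $0<w\le U$, then
\begin{equation}\label{eq:log}
\sum_{j=1}^s\frac{F_j-F_{j-1}}{\max\{F_j,w\}}<\int_0^U\frac{dt}{\max\{t,w\}}=1+\ln\frac Uw.
\end{equation}

\subsection{Staircase Elections}

In Steptown, the town projects were popular, but at every moment some other project had more supporters who could pay. The next definition arranges this for many districts, which we call layers.

\begin{definition}[Staircase election]
Fix positive integers $h$ and $z$. For each $j\in\{1,\dots,h\}$, fix integers $x_j,d_j,m_j\ge1$ and $a_j\ge0$ such that $d_j\le z$, $a_j+x_j\le m_j$, and
\begin{equation}\label{eq:stair}
m_1d_1+\dots+m_jd_j<z\,x_j.
\end{equation}
All candidates have unit cost. There is a set $Z$ of $z$ candidates, and for each $j$ there is a \emph{block} $B_j$ of $m_j$ further candidates. A subset $G_j\subseteq B_j$ of size $a_j$ is called \emph{shared}.

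The voters form \emph{layers} $N_1,\dots,N_h$ with $|N_j|=Mm_j$. A voter in $N_j$ approves all of $G_j$, exactly $x_j$ members of $B_j\setminus G_j$, exactly $d_j$ members of $Z$, and nothing else. Every such ballot occurs equally often in $N_j$, and the integer $M$ is chosen to make this possible.
\end{definition}

\begin{lemma}\label{lem:stair}
In a staircase election, Equal Shares with budget $m_1+\dots+m_h$ spends all its money and returns $W=B_1\cup\dots\cup B_h$.
\end{lemma}

\begin{proof}
Each voter starts with $1/M$. A member of $G_j$ has $Mm_j$ supporters, and any other member of $B_j$ has $Mm_jx_j/(m_j-a_j)$. Both numbers are at least $Mx_j$. If the cost of every member of $B_j$ is split equally among its supporters, then each voter in $N_j$ pays
\[
\frac{a_j}{Mm_j}+x_j\cdot\frac{m_j-a_j}{Mm_jx_j}=\frac1M,
\]
which is exactly her money.

Assume inductively that only block candidates have been bought, and that each was split equally among all its supporters. By the calculation above, every remaining block candidate can also be split equally, so its rate is the reciprocal of its number of supporters.

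Let $j$ be the largest index for which $B_j$ is not completely bought. A remaining member of $B_j$ has rate at most $1/(Mx_j)$. The layers above $j$ have no money. So by \eqref{eq:stair}, the number of supporters with money of any candidate in $Z$ is at most $\sum_{l\le j}Mm_ld_l/z<Mx_j$. Its rate therefore exceeds $1/(Mx_j)$. Thus the next purchase is again a block candidate, split equally. Once all blocks are bought, no money is left.
\end{proof}

We will compare $W$ with $T=Z\cup G_1\cup\dots\cup G_h$. For a voter $i\in N_j$,
\begin{equation}\label{eq:utilities}
u_i(W)=a_j+x_j\qquad\text{and}\qquad u_i(T)=a_j+d_j.
\end{equation}

\begin{remark}
The proof of Lemma~\ref{lem:stair} also applies to Exact Equal Shares \cite{KRE}, in which all voters who pay for a candidate pay the same amount. Hence all our lower bounds hold for that rule too. When $m_1+\dots+m_h=k$, the outcome fills all $k$ seats. It is then unchanged by any method that fills empty seats, and by the completion of \cite{PPS} that raises the budget until the outcome is exhaustive.
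\end{remark}

We need two choices of parameters. The first uses steps of height one.

\begin{lemma}[Unit steps]\label{lem:unit}
Fix a rational $\lambda\ge1$ and integers $d_1,\dots,d_h\ge1$ and $a_1,\dots,a_h\ge0$ with $\sum_j1/d_j>\lambda$. For every sufficiently large $k$ with $\lambda k\in\mathbb N$, there is a staircase election with these $d_j$ and $a_j$ in which $x_j=j$, $|T|=k$, and $\sum_jm_j=\lambda k$.
\end{lemma}

\begin{proof}
Let $z=k-\sum_ja_j$. We choose integers $m_j$ with $a_j+j\le m_j\le\lceil z/d_j\rceil-1$ that sum to $\lambda k$. For large $k$ this is possible: the ranges are nonempty, their lower ends are constants, and their upper ends sum to at least $z\sum_j1/d_j-h\ge\lambda k$. Now $m_ld_l<z$ for every $l$, which gives \eqref{eq:stair} and $d_l\le z$.
\end{proof}

The second choice makes the staircase nearly as tall as $k$ allows. For large $k$, put
\[
L=\lceil\ln k\rceil,\qquad A=\lfloor\ln k-12\ln\ln k\rfloor,\qquad h=L(A+1).
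\]
Define $x_0=L^6$ and $x_j=\lceil x_{j-1}L/(L-1)\rceil$.

\begin{lemma}[Geometric steps]\label{lem:geo}
We have $hAx_h=O(k/L^3)$. Moreover, for all sufficiently large $k$ the following holds. Let $k'$, $z$, $d_j$ and $a_j$ be integers with
\[
k'\ge k,\qquad z\ge(1-3/L^2)k,\qquad 1\le d_j\le\frac{Ak}{k'}\,x_j,\qquad 0\le a_j\le Ax_h.
\]
Then there is a staircase election with these parameters and $\sum_jm_j=k'$.
\end{lemma}

\begin{proof}
For large $k$ we have $A+1\le L-1$, and so $h\le L^2$. The recursion gives $x_j+L\le\frac L{L-1}(x_{j-1}+L)$. Hence
\[
x_h\le(L^6+L)\,e^{h/(L-1)}\le2L^6e^{A+2}=O(k/L^6),
\]
which proves the first claim.

Choose $m_j\in\{\lfloor k'/h\rfloor,\lceil k'/h\rceil\}$ with sum $k'$. Both $d_j$ and $a_j+x_j$ are $O(k/L^5)$, so $d_j\le z$ and $a_j+x_j\le m_j$ for large $k$. The recursion also gives $x_l\le L(x_l-x_{l-1})$, and therefore $x_1+\dots+x_j<Lx_j$. Thus
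\[
\sum_{l\le j}m_ld_l<\Bigl(\frac{k'}h+1\Bigr)\frac{Ak}{k'}\,Lx_j=\Bigl(1+\frac h{k'}\Bigr)\frac A{A+1}\,kx_j\le\Bigl(1+\frac hk-\frac1L\Bigr)kx_j.
\]
For large $k$, the last expression is at most $(1-3/L^2)kx_j\le zx_j$. This proves \eqref{eq:stair}.
\end{proof}

\section{Approximating Full Justified Representation}

We begin with the guarantee. The case $\lambda=1$ is the usual Method of Equal Shares.

\begin{theorem}\label{thm:fjr-upper}
Consider an election with additive utilities, and let $W$ be the outcome of Equal Shares with budget $\lambda b$, where $\lambda\ge1$. Let $(S,T)$ be affordable, with $u_i(T)\ge\beta>0$ for all $i\in S$. Then some $i\in S$ satisfies
\[
u_i(W)\ge\beta\qquad\text{or}\qquad u_i(W\cup\{c\})>(1-e^{-\lambda})\beta\ \text{ for some }c\in T\setminus W.
\]
For approval utilities, some $i\in S$ has $u_i(W)\ge\lfloor(1-e^{-\lambda})\beta\rfloor$.
\end{theorem}

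\begin{proof}
Suppose that no voter satisfies either condition. Then $u_i(W)<u_i(T)$ for all $i\in S$, so Lemma~\ref{lem:order} applies. Writing $\delta=e^{-\lambda}\beta$, we have $v_j\le\beta-\delta$ for every $j$. Hence $d_j-x_j-\mu_j=u_j(T)-v_j\ge\delta$. Using part (b), and then $y_j\le\lambda$, we get
\[
D_j-D_{j-1}=d_j\ge\delta+\frac{y_j}PD_j\ge\frac{y_j}P\Bigl(\frac{\delta P}\lambda+D_j\Bigr).
\]
Put $E_j=D_j+\delta P/\lambda>0$. The inequality says that
\[
E_{j-1}\le(1-y_j/P)E_j\le e^{-y_j/P}E_j.
\]
Multiplying over all $j$ and using part (a) gives $E_s\ge e^\lambda E_0$. By part (c),
\[
v_s>\lambda D_s/P\ge(e^\lambda-1)\delta=\beta-\delta,
\]
a contradiction. For approval utilities, either condition gives $u_i(W)>(1-e^{-\lambda})\beta-1$, and $u_i(W)$ is an integer.
\end{proof}

The next theorem shows that the approval guarantee is within two candidates of the truth. The group that loses out is the whole electorate.

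\begin{theorem}\label{thm:fjr-lower}
Let $\lambda\ge1$ be rational, let $\beta\ge2e^\lambda-1$ be an integer, and put
\[
u=\lceil(1-e^{-\lambda})(\beta+1)\rceil\le\lfloor(1-e^{-\lambda})\beta\rfloor+2.
\]
For every sufficiently large $k$ with $\lambda k\in\mathbb N$, there is an approval-based committee election in which Equal Shares with budget $\lambda k$ elects $\lambda k$ candidates and gives every voter utility $u$, while some committee of size $k$ gives every voter utility $\beta$.
\end{theorem}

\begin{proof}
The assumption on $\beta$ ensures that $u<\beta$. Take $h=u$, $d_j=\beta-u+j$, and $a_j=u-j$. Then
\[
\sum_{j=1}^h\frac1{d_j}>\ln\frac{\beta+1}{\beta-u+1}\ge\lambda,
\]
so Lemma~\ref{lem:unit} applies. By Lemma~\ref{lem:stair} and \eqref{eq:utilities}, every voter has $u_i(W)=a_j+j=u$ and $u_i(T)=a_j+d_j=\beta$.
\end{proof}

\section{Approximating the Core}

As in \cite{PPS}, let $u_{\max}$ be the largest utility that a voter gets from a feasible set, and let $u_{\min}$ be the smallest positive value $u_i(c)$. We assume that $u_{\max}>0$ and write $K=u_{\max}/u_{\min}$. In an approval-based committee election, $K\le k$.

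\begin{theorem}\label{thm:core-upper}
Consider an election with additive utilities. Let $\alpha,\lambda\ge1$ satisfy $\lambda\alpha+\ln\alpha\ge1+\ln K$, and let $W$ be the outcome of Equal Shares with budget $\lambda b$. For every affordable $(S,T)$, some $i\in S$ satisfies
\[
u_i(W)\ge u_i(T)\qquad\text{or}\qquad u_i(W\cup\{c\})>u_i(T)/\alpha\ \text{ for some }c\in T\setminus W.
\]
In particular:
\begin{enumerate}
\item[(i)] with budget $b$, the outcome is in the $\alpha$-core whenever $K\le\alpha e^{\alpha-1}$;
\item[(ii)] in an approval-based committee election, the outcome with budget $(1+\ln k)k$ is in the core.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that no voter satisfies either condition. Then Lemma~\ref{lem:order} applies, and $\alpha v_j\le u_j(T)$ for all $j$. Subtracting $u_j(T\cap W)$ and using $\alpha\ge1$ gives
\[
d_j\ge\alpha(x_j+\mu_j)\ge\alpha u_{\min}.
\]
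Put $F_j=\lambda D_j/P$. Part (b) gives the first of the following bounds, and $y_j\le\lambda$ gives the second:
\[
\frac{y_j}P<\frac{d_j}{\alpha D_j}=\frac{F_j-F_{j-1}}{\alpha F_j},\qquad
\frac{y_j}P\le\frac{\lambda d_j}{\alpha u_{\min}P}=\frac{F_j-F_{j-1}}{\alpha u_{\min}}.
\]
Since $T$ is feasible, we have $u_{\min}\le v_s\le u_{\max}/\alpha$. By part (c), $F_s<u_{\max}/\alpha$. Part (a) and \eqref{eq:log} now give
\[
\lambda\alpha\le\sum_{j=1}^s\frac{F_j-F_{j-1}}{\max\{F_j,u_{\min}\}}<1+\ln\frac K\alpha,
\]
a contradiction.

Statement (i) is the case $\lambda=1$. For (ii), take $\alpha=1$ and note that $u_i(W)+1>u_i(T)$ implies $u_i(W)\ge u_i(T)$.
\end{proof}

Staircase elections show that both statements are close to optimal. Recall that $A=\lfloor\ln k-12\ln\ln k\rfloor$.

\begin{theorem}\label{thm:core-lower}
There are approval-based committee elections with the following properties.
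\begin{enumerate}
\item[(i)] For any integer $\alpha\ge1$: we have $K\le8\alpha e^\alpha$, and Equal Shares fills all seats with a committee outside the $\alpha$-core.
\item[(ii)] For any sufficiently large $k$: Equal Shares fills all $k$ seats with a committee outside the $(A-1)$-core.
\item[(iii)] For any sufficiently large $k$ and any integer $k'$ with $k\le k'\le(A-1)k$: Equal Shares with budget $k'$ elects $k'$ candidates and fails FJR for committee size $k$. Indeed, some committee of size $k$ is strictly better for every voter.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case we take $S=N$ and use Lemma~\ref{lem:stair} and \eqref{eq:utilities}.

(i) Take $h=\lceil3e^\alpha\rceil$, $a_j=0$, and $d_j=\alpha(j+1)+1\le\alpha(j+2)$. Then $\sum_j1/d_j>\frac1\alpha\ln\frac{h+3}3>1$, so Lemma~\ref{lem:unit} applies with $\lambda=1$. A voter in $N_j$ has $u_i(W)+1=j+1<u_i(T)/\alpha$. She approves $(\alpha+1)(j+1)$ candidates in total, so $K\le2\alpha(3e^\alpha+2)\le8\alpha e^\alpha$.

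(ii) Apply Lemma~\ref{lem:geo} with $k'=z=k$, $a_j=0$, and $d_j=Ax_j$. Since $x_j\ge A$, a voter in $N_j$ has $u_i(T)=Ax_j>(A-1)(x_j+1)=(A-1)(u_i(W)+1)$.

(iii) Take $d_j=x_j+1$, $a_j=x_h-x_j$, and $z=k-\sum_ja_j$. Then $d_j\le\frac A{A-1}x_j\le\frac{Ak}{k'}x_j$ and $z\ge k-hx_h\ge(1-3/L^2)k$, so Lemma~\ref{lem:geo} applies. We have $|T|=k$, and every voter has $u_i(W)=x_h$ and $u_i(T)=x_h+1$.
\end{proof}

The solutions $\alpha$ of $\alpha e^{\alpha-1}=K$ and of $8\alpha e^\alpha=K$ are both $\ln K-\ln\ln K+O(1)$. This is therefore the worst-case core factor of Equal Shares over elections whose utility ratio is at most $K$. For approval-based committees of size $k$, the factor is $\ln k-\Theta(\ln\ln k)$.

\section{Completing the Outcome}

We now ask how many candidates must be added to the Equal Shares outcome before it satisfies FJR. Throughout this section we consider approval-based committee elections.

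\subsection{Almost $k$ New Candidates May Be Needed}

FJR is satisfied for a group as soon as one member reaches the target. A lower bound must therefore rule out cheap repairs that serve a few well-chosen voters. We make $T$ slightly smaller than $k$, so that the remaining voters can still afford it.

\begin{theorem}\label{thm:repair-lower}
For every sufficiently large $k$, there is an approval-based committee election in which the Equal Shares outcome $W$ has size $k$, and every set $X\subseteq C$ that satisfies FJR has
\[
|X\setminus W|\ge\Bigl(1-\frac1A-\frac4{L^2}\Bigr)k=\Bigl(1-\frac1{\ln k}-O\Bigl(\frac{\ln\ln k}{\ln^2k}\Bigr)\Bigr)k.
\]
Hence every FJR superset of $W$ has at least $\bigl(2-\frac{1+o(1)}{\ln k}\bigr)k$ members, and every FJR committee of size at most $k$ contains at most $(1+o(1))k/\ln k$ members of $W$.
\end{theorem}

\begin{proof}
Let $\beta=Ax_h$. Apply Lemma~\ref{lem:geo} with
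\[
k'=k,\qquad d_j=Ax_j,\qquad a_j=\beta-d_j,\qquad z=\lfloor(1-2/L^2)k\rfloor.
\]
By Lemma~\ref{lem:stair}, $W$ is the union of the blocks and has size $k$. Every voter has $u_i(T)=\beta$. For large $k$, we also have $|T|\le z+hAx_h\le(1-1/L^2)k$.

Suppose that $|X\cap Z|\le(1-1/A-1/L^2)z$. We show that $X$ fails FJR. A voter $i\in N_j$ has $u_i(X)\le a_j+x_j+u_i(X\cap Z)$. She can therefore reach $\beta$ only if
\[
u_i(X\cap Z)\ge d_j-x_j=(1-1/A)d_j.
\]
For a uniformly random voter in $N_j$, the approved part of $Z$ is a uniformly random subset of size $d_j$. Thus $u_i(X\cap Z)$ is hypergeometric, with mean at most $(1-1/A-1/L^2)d_j$ and variance at most $d_j/4$. By Chebyshev's inequality, the fraction of $N_j$ that reaches $\beta$ is at most
\[
\frac{d_j/4}{(d_j/L^2)^2}=\frac{L^4}{4d_j}\le\frac1{L^2},
\]
where we used $d_j\ge L^6$.

Let $S=\{i\in N:u_i(X)<\beta\}$. Then $|S|/n\ge1-1/L^2\ge|T|/k$. So $(S,T)$ is affordable and shows that $X$ fails FJR.

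It follows that every FJR set $X$ has
\[
|X\setminus W|=|X\cap Z|>(1-1/A-1/L^2)(1-3/L^2)k\ge(1-1/A-4/L^2)k.\qedhere
\]
\end{proof}

\subsection{A Matching Completion}

The saving of about $k/\ln k$ seats can always be achieved, even if we ask for the core. We use the following result of Becker, Greger, and Peters \cite{BGP}, which is their existence theorem for core+ in its payment form.

\begin{quote}
Consider an approval profile with $n'$ voters and more than $\kappa\ge1$ candidates, and let $n'/(\kappa+1)<q'\le n'/\kappa$. There are a set $R$ of $\kappa$ candidates, reserves $\sigma_i\ge0$, and payments $\pi_{ic}\ge0$ to approved members of $R$, with the following properties. Each voter's reserve and payments sum to $1$. No payment of a voter exceeds her reserve. Each member of $R$ receives at most $q'$. The reserves of the supporters of any candidate outside $R$ sum to less than $q'$.
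\end{quote}

\begin{theorem}\label{thm:repair-upper}
In every approval-based committee election with $k\ge2$, the Equal Shares outcome is contained in a set that is in the core and has size at most
\[
\Bigl(2-\frac1{4+\lceil\ln k\rceil}\Bigr)k.
\]
\end{theorem}

\begin{proof}
Scale the costs so that each candidate costs $q=n/k$ and each voter starts with $1$. Let $L=\lceil\ln k\rceil$ and $\varepsilon=1/(4+L)$. Let $r_i$ be the money that voter $i$ has left when Equal Shares stops. We give her a second budget $w_i=1-\varepsilon+r_i$, and put $\kappa=\lfloor\sum_iw_i/q\rfloor\ge1$. Since $\sum_ir_i=n-q|W|$, we have $|W|+\kappa\le(2-\varepsilon)k$. If $|C\setminus W|\le\kappa$, then the set $C$ itself proves the theorem.

Otherwise, choose an integer $\nu\ge1$ such that every $\nu w_i$ is an integer; this is possible because all balances are rational. Apply the quoted result to the candidates in $C\setminus W$, with $\nu w_i$ copies of voter $i$ and $q'=\nu q$. Add up the payments and reserves of each voter's copies and divide by $\nu$. We obtain a set $R\subseteq C\setminus W$ of size $\kappa$, with payments and reserves such that
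\[
\sigma_i+\sum_{c\in R}\pi_{ic}=w_i,\qquad\pi_{ic}\le\sigma_i.
\]
Each member of $R$ receives at most $q$. The supporters of any candidate outside $W\cup R$ hold less than $q$ in reserves.

We claim that $W\cup R$ is in the core. Suppose that $(S,T)$ is affordable and that $u_i(T)>u_i(W\cup R)$ for all $i\in S$. We use the notation of Section~\ref{sec:order} with $\lambda=1$, and write $T'=T\setminus W$ and $Q=\sum_{i\in S}x_i/d_i$. We will bound $Q$ from above using the second purchase, and from below using the run of Equal Shares.

For $i\in S$ we have $d_i\ge x_i+u_i(R)+1$. This has two consequences:
\[
u_i(T'\setminus R)\ge x_i+u_i(R\setminus T')+1,\qquad w_i\le\sigma_i(u_i(R)+1)\le\sigma_id_i.
\]
Since no payment of $i$ exceeds $\sigma_i$, it follows that
\[
\sum_{c\in T'\cap R}\pi_{ic}+\sigma_i\,u_i(T'\setminus R)\ge w_i+\sigma_ix_i\ge w_i+(1-\varepsilon)\frac{x_i}{d_i}.
\]
Sum this over $i\in S$. Each candidate in $T'$ contributes at most $q$ to the left side, so
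\begin{equation}\label{eq:second}
P\ge(1-\varepsilon)s+\sum_{i\in S}r_i+(1-\varepsilon)Q.
\end{equation}
As $P\le s$, we obtain $Q\le\varepsilon s/(1-\varepsilon)$.

Next, let $f_i=p_i(W\setminus T)$, so that $y_i=r_i+f_i$. Lemma~\ref{lem:order}(a) and \eqref{eq:second} give $\sum_{i\in S}f_i\ge(1-\varepsilon)s$. Number the voters as in that lemma, and put $F_j=D_j/P$ and $t_j=1/\max\{F_j,1\}$. We have $f_j\le1$, and $f_j\le x_j/F_j$ by part (d). Because $x_j$ is a nonnegative integer, these bounds imply $f_j\le x_jt_j$. Hence $f_j\le\sqrt{f_j}\le\sqrt{x_jt_j}$.

By part (c), $F_s<v_s\le u_s(T)\le k$. So \eqref{eq:log} gives
\[
\sum_jd_jt_j=P\sum_j\frac{F_j-F_{j-1}}{\max\{F_j,1\}}\le s(1+L).
\]
By the Cauchy--Schwarz inequality,
\[
(1-\varepsilon)^2s^2\le\Bigl(\sum_j\sqrt{x_jt_j}\Bigr)^2\le Q\sum_jd_jt_j\le\frac{\varepsilon(1+L)}{1-\varepsilon}\,s^2.
\]
Thus $(1-\varepsilon)^3\le\varepsilon(1+L)=1-3\varepsilon$. This is false for $0<\varepsilon<1$, so $W\cup R$ is in the core.
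\end{proof}

\section{Conclusion}

We have determined how far the guarantees of Equal Shares extend towards FJR and the core. With additive utilities, the rule secures a $1-1/e$ fraction of the FJR target up to one project, and filling empty seats cannot raise this constant. In approval-based committee elections, closing the remaining gap takes almost a second committee, or a budget about $\ln k$ times as large. In these two measures, FJR is asymptotically as far from Equal Shares as the core is. The reason is visible in the staircase: shared candidates can change voters' utilities a great deal while hardly changing their balances, and the rule sees only the balances.

Two questions remain open. First, our general constructions use very many voters, and we have not determined how the bounds depend on $n$. Second, Theorem~\ref{thm:repair-lower} gives elections where an FJR committee of size $k$ can keep only about $k/\ln k$ of the Equal Shares winners, and we have no matching guarantee for this quantity. Can Equal Shares fill all seats with a committee that is disjoint from every FJR committee?

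\begin{thebibliography}{99}
\bibitem{Ai} Ai. Preprint giving a descending-budget rule for FJR, 2026. Cited as described in \cite{NT}.
\bibitem{ALLSV} H.~Aziz, P.~Lederer, X.~Lu, M.~Suzuki, and J.~Vollen. Approximately fair and population consistent budget division via simple payment schemes. arXiv:2412.02435, 2024.
\bibitem{BGP} P.~Becker, M.~Greger, and D.~Peters. Existence of the core in approval-based committee elections. arXiv:2609.11912, 2026.
\bibitem{CE} M.~M. Casey and E.~Elkind. Justified representation: From Hare to Droop. arXiv:2508.00811, 2025.
\bibitem{FP} Frank and J.~Peters. Preprint giving a polynomial-time rule for FJR, 2026. Cited as described in \cite{NT}.
\bibitem{KRE} S.~Kraiczy, I.~Robinson, and E.~Elkind. Streamlining Equal Shares. Preprint, 2025.
\bibitem{LW} Lin and C.~Wang. Preprint on the core approximation of Phragm\'en's sequential rule, 2026. Cited as described in \cite{BGP}.
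\bibitem{NWF} G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Mathematical Programming}, 14:265--294, 1978.
\bibitem{NT} T.~Y. Neoh and N.~Teh. Strengthening proportionality in participatory budgeting with additive utilities. arXiv:2609.08888, 2026.
\bibitem{PPS} D.~Peters, G.~Pierczy\'nski, and P.~Skowron. Proportional participatory budgeting with additive utilities. In \emph{NeurIPS}, 2021. Full version: arXiv:2008.13276v2.
\bibitem{PS} D.~Peters and P.~Skowron. Proportionality and the limits of welfarism. In \emph{EC}, 2020. Full version: arXiv:1911.11747.
\end{thebibliography}

\end{document}
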